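# A SHORT PROOF OF THE PRICE OF CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) determined which families of comparison links allow sublinear numerical regret. For a cubic family with uncertainty radius $r$ and $B$ numerical audits, that paper found the minimax rate $\Theta_K(\sqrt T+T\min\{r,(B+1)^{-1/2}\})$. We give a short, self-contained proof of both theorems at full strength. Every upper bound comes from one rule: add a multiple of the observed reward to the played action, add a small constant to all actions, and renormalize. A single telescoping product bounds its regret against adaptive utilities, with the hindsight maximum inside the expectation. The audit lower bound uses a population made of one atom and one uniform interval, and requires no moment equations. Necessity in the classification reduces to elementary linear algebra.

## 1 INTRODUCTION

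A comparison reports which of two actions won, while regret depends on the size of the difference. A learner that knows the link between the two can sometimes recover that size from a few repeated labels. What does it lose when the link is known only approximately?

Anonymous (2026), which we call the original paper, gives two answers. Comparisons alone suffice precisely when a single low-degree polynomial inverts all candidate links, up to scales bounded below. For a cubic family without such a polynomial, the minimax regret with $B$ audits has order

$$\sqrt T+T\min\{r,(B+1)^{-1/2}\}.$$

We reprove both results, with three simplifications.

**Upper bounds.** The original proof uses exponential weights with importance weighting and implicit exploration. It needs a potential inequality and separate bounds on bias, second moment and comparator error. It then needs a second estimator and a hypergeometric calculation for audits. We replace all of this by an additive update, the one-line inequality (5.2), and Chebyshev's inequality.

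**Audit lower bound.** The original proof matches three moments using four rational probabilities, and differentiates each of them. We observe that the cubic perturbation vanishes at $-1/2$ and is negative on $(0,1/2)$. A centred population on these two pieces therefore has a numerical mean that changes sign with the parameter.

**Classification.** We first show that all links share an interval of label means. Polynomiality and common shape then follow from linear algebra, and the uniform lower bound on the scale is immediate. No $L^2$ projection, monotonicity argument or orientation case is needed.

No regret bound or lemma from earlier work is assumed. Section 6 identifies the ideas that we retain.

## 2 PROBLEM SETUP

**Actions and regret.** Fix $K\ge2$. In round $t$ the learner announces a distribution $q_t$ on $[K]$. Knowing $q_t$ and the past, the environment chooses $u_t\in[-1,1]^K$. Such utilities are called *predictable*. Two proposals $I_t,J_t$ are then drawn independently from $q_t$. We study $\mathbb ER_T$, where

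$$R_T=\max_i\sum_{t=1}^Tu_t(i)-\frac12\sum_{t=1}^T[u_t(I_t)+u_t(J_t)]\le 2T.$$

**Labels and audits.** A *link* is a continuous map $p:[-1,1]\to[0,1]$ for which $v_p=2p-1$ is odd. The link stays fixed during the run. The half-gap of the proposed pair is $x_t=[u_t(I_t)-u_t(J_t)]/2$. The learner may request up to $m$ conditionally independent signs with mean $v_p(x_t)$. It may stop early or reverse the pair, and reversal simply negates a label. Having seen its labels, it may audit the round and observe $u_t(I_t)$ and $u_t(J_t)$. No sample path may contain more than $B$ audits.

**Minimax values.** Each value below is an infimum over learners of the supremum of $\mathbb ER_T$ over predictable utilities and admissible links. We write $V_T^{\rm cmp}(\mathcal F,m)$ when the link lies in $\mathcal F$ and $B=0$. For a parametrized family, $V_T^{\rm known}(\theta,B)$ refers to a learner told $\theta$, and $V_T^{\rm unk}(r,B)$ to one told only that $|\theta|\le r$.

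**Standard tools.** Besides calculus and the inequalities of Jensen, Hölder and Chebyshev, we use three facts about relative entropy:

- The divergence between two laws of a sequence is the sum of the expected conditional divergences (the chain rule).
- $\mathrm{KL}(\mu\|\nu)\le\int(d\mu/d\nu-1)^2\,d\nu$, which follows from $\log y\le y-1$.
- $\mathrm{TV}(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)/2}$ (Pinsker's inequality).

## 3 THE CLASSIFICATION AND THE AUDIT RATE

### 3.1 Learning from comparisons alone

**Theorem 3.1** (Anonymous, 2026, Theorem 3.1). *Fix $K\ge2$, $m\ge1$ and a nonempty family $\mathcal F$ of links. If some odd polynomial $P$ of degree at most $m$ and some numbers $\lambda_p$ satisfy*

$$P(v_p(x))=\lambda_px\quad(p\in\mathcal F,\ |x|\le1),\qquad \inf_{p\in\mathcal F}\lambda_p>0,\tag{3.1}$$

*then $V_T^{\rm cmp}(\mathcal F,m)=\Theta(\sqrt T)$. Otherwise $V_T^{\rm cmp}(\mathcal F,m)=\Theta(T)$. The constants depend only on $\mathcal F,K,m$. The lower bounds hold already for i.i.d. utility vectors.*

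### 3.2 The cubic family

For $|\theta|\le1/16$ and $|v|\le1/2$, put

$$z=\tfrac12+\theta,\qquad b_\theta=\frac{8\theta}{z(1-z^2)},\qquad h(v)=v^3-\frac v4,\qquad g_\theta(v)=2v+b_\theta h(v).$$

On this range $1/3<z(1-z^2)<2/5$, so $b_\theta$ has the sign of $\theta$. We will use the bounds

$$20|\theta|\le|b_\theta|\le24|\theta|\le\tfrac32,\qquad |h|\le\tfrac1{12\sqrt3}<\tfrac1{20},\qquad |h'|\le\tfrac12,\qquad g_\theta'\ge\tfrac54.\tag{3.2}$$

Each $g_\theta$ is odd and increasing, and sends $-\frac12,0,\frac12$ to $-1,0,1$. By the implicit function theorem, its inverse $v_\theta(x)$ is smooth in $(\theta,x)$. The cubic family consists of the links $p_\theta=(1+v_\theta)/2$.

**Theorem 3.2** (Anonymous, 2026, Theorem 3.2, stated there for $m=3$). *Fix $K\ge2$ and $m\ge3$. For the cubic family,*

$$V_T^{\rm known}(\theta,0)=\Theta(\sqrt T),\qquad V_T^{\rm unk}(r,B)=\Theta\Big(\sqrt T+T\min\{r,(B+1)^{-1/2}\}\Big)$$

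*for all $|\theta|\le1/16$, $0\le r\le1/16$ and $0\le B\le T$. The constants depend only on $K,m$. For known $\theta$, three labels give an unbiased half-gap estimator of absolute value below $4$. The lower bounds hold for i.i.d. utility vectors, even when each audit is chosen after all current labels are seen.*

Section 4 proves the lower bounds of both theorems, and Section 5 proves the upper bounds.

## 4 LOWER BOUNDS: EQUAL LABEL LAWS, OPPOSITE MEANS

### 4.1 Populations and selected audits

A *population* is a pair $(p,X)$, where $p$ is a link and $X$ is a random variable in $[-1,1]$. Given $X$, let $W\in\{\pm1\}^m$ have independent coordinates with mean $v_p(X)$. The environment draws i.i.d. copies $(X_t,W_t)$ and plays

$$u_t=(X_t,-X_t,\dots,-X_t).$$

We show the learner all of $W_t$ after its proposals, and then show it $X_t$ if it audits. This can only help. Every half-gap is $X_t$, $-X_t$ or $0$, so the learner can produce its labels from $W_t$, $-W_t$ or private fair coins. Every score is $\pm X_t$ with a known sign.

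The *record* consists of the learner's private randomness, followed by the $W_t$ and the audited $X_t$ in time order. Each decision is a function of the record so far, and this function does not depend on the population.

First let $X$ be a fair sign. Every learner has expected payoff zero, while the best action earns $|S|$, where $S=\sum_tX_t$. Hölder's inequality gives $T=\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$, and $\mathbb ES^4\le3T^2$. Hence, for every link and budget,

$$\mathbb ER_T\ge\sqrt{T/3}.\tag{4.1}$$

The remaining lower bounds compare two populations.

**Lemma 4.1** (Two populations). *Suppose $\mathbb E_+X\ge d>0$ and $\mathbb E_-X\le-d$. Fix a learner, and let $\tau$ be the total variation distance between the two laws of its record.*

*(a) In one of the two populations, $\mathbb ER_T\ge dT(1-\tau)$.*

*(b) Suppose $W$ has the same law in both. Suppose also that $(X,W)$ has positive densities $f_\pm$ with respect to a common product measure, and that $|f_+/f_--1|\le\epsilon$. Then $\tau\le\epsilon\sqrt{B/2}$.*

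*Proof.* (a) Let $s\in[0,1]$ be the fraction of the $2T$ proposals equal to action 1. The proposals of round $t$ are independent of $X_t$. Comparing with actions 1 and 2, respectively, gives

$$\mathbb E_+R_T\ge2dT(1-\mathbb E_+s),\qquad \mathbb E_-R_T\ge2dT\,\mathbb E_-s.$$

Average these bounds and use $\mathbb E_+s-\mathbb E_-s\le\tau$.

(b) Apply the chain rule to the record. The private randomness and the $W_t$ contribute nothing. Condition on the record up to and including $W_t=w$, which determines whether round $t$ is audited. Since $(X_t,W_t)$ is independent of the earlier record, $X_t$ has conditional density $f_\pm(\cdot,w)/\mathbb P(W=w)$. The denominators agree, so the ratio of these densities is within $\epsilon$ of one. Each audit therefore contributes at most $\epsilon^2$. The total divergence is at most $B\epsilon^2$, and Pinsker's inequality gives the claim. □

### 4.2 One atom and one interval

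Let $Z=-\frac12$ with probability $\frac13$, and otherwise let $Z$ be uniform on $[0,\frac12]$. Consider the populations $(p_\theta,X)$ with $X=g_\theta(Z)$.

**The label laws agree.** The conditional label mean is $v_\theta(X)=Z$, whose law does not involve $\theta$.

**The numerical mean changes sign.** We have $\mathbb EZ=0$ and $h(-\frac12)=0$, so

$$\mathbb E_\theta X=b_\theta\,\mathbb Eh(Z)=\frac43\,b_\theta\int_0^{1/2}h(v)\,dv=-\frac{b_\theta}{48}.$$

By (3.2), the parameters $-\delta$ and $\delta$ satisfy the hypothesis of Lemma 4.1 with $d=5\delta/12$.

**The densities are close.** For every $\theta$, the support of $X$ is $\{-1\}\cup[0,1]$. As reference measure, take a unit mass at $-1$ plus Lebesgue measure on $[0,1]$, times counting measure on labels. Then $(X,W)$ has density

$$f_\theta(x,w)=\prod_{j=1}^m\frac{1+w_jv_\theta(x)}2\times\begin{cases}1/3,&x=-1,\\ \frac43\,v_\theta'(x),&0\le x\le1.\end{cases}\tag{4.2}$$

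For each $w$, this is a positive smooth function of $(\theta,x)$ on a compact set. Hence there is $L\ge1$, depending only on $m$, such that

$$|\log(f_{-\delta}/f_\delta)|\le L\delta\qquad(0\le\delta\le1/16).\tag{4.3}$$

For $r>0$, choose $\delta=\min\{r,(2L\sqrt{B+1})^{-1}\}$. Since $|e^y-1|\le\frac43|y|$ for $|y|\le\frac12$, Lemma 4.1(b) gives $\tau\le\frac43L\delta\sqrt{B/2}<\frac12$. Part (a) now yields

$$V_T^{\rm unk}(r,B)\ge\frac{5\delta T}{24}\ge\frac{5T}{48L}\min\{r,(B+1)^{-1/2}\}.\tag{4.4}$$

Averaging (4.1) and (4.4) gives the unknown-calibration lower bound in Theorem 3.2. For $r=0$ and for known $\theta$, (4.1) alone suffices.

### 4.3 Necessity of a common polynomial

Write $V_T=V_T^{\rm cmp}(\mathcal F,m)$. If $\inf_TV_T/T>0$, then $V_T=\Theta(T)$. So we assume $\inf_TV_T/T=0$ and derive (3.1).

Without audits, equal label laws give $\tau=0$ at every horizon. Lemma 4.1(a) therefore implies:

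> $(\ast)$ Two populations with links in $\mathcal F$ and the same law of $W$ cannot have means of strictly opposite signs.

To apply $(\ast)$, we turn linear combinations into expectations. Given points $y_i$ and real coefficients $c_i$, not all zero, let $\xi=\operatorname{sign}(c_i)y_i$ with probability $|c_i|/\|c\|_1$. For every odd function $f$,

$$\|c\|_1\,\mathbb Ef(\xi)=\sum_ic_if(y_i).\tag{4.5}$$

**Step 1: a common interval.** Fix a horizon $T$ with $V_T<T/2$, and put $a=1/(2mT)$. Compare the constant populations $(p,1)$ and $(p,-1)$. Each of the $mT$ independent labels contributes total variation at most $|v_p(1)|$. Lemma 4.1(a) gives

$$T/2>V_T\ge T\big(1-mT|v_p(1)|\big),$$

so $|v_p(1)|>a$. By continuity and oddness, the range of every $v_p$ contains $[-a,a]$.

**Step 2: a polynomial for each link.** Let $\phi(x)=(v_p(x)^j)_{j\le m,\ j\text{ odd}}$. Suppose $\sum_ic_i\phi(y_i)=0$, with $y_i\in[-1,1]$ and $c\ne0$. By (4.5), the odd moments of $v_p(\xi)$ vanish up to order $m$. Thus $v_p(\xi)$ and $v_p(-\xi)=-v_p(\xi)$ share their first $m$ moments.

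These moments determine the label law, because $\mathbb P(W=w)=\mathbb E\prod_j\frac{1+w_jv_p(X)}2$. Applying $(\ast)$ to $(p,\xi)$ and $(p,-\xi)$ gives $\sum_ic_iy_i=0$.

The assignment $\phi(x)\mapsto x$ therefore respects all linear relations, so it extends to a linear functional. In other words, some odd polynomial $P_p$ of degree at most $m$ satisfies $P_p(v_p(x))=x$ on $[-1,1]$. By Step 1,

$$|P_p(s)|\le1\quad\text{and}\quad v_p(P_p(s))=s\qquad(|s|\le a).\tag{4.6}$$

In particular $P_p(a)\ne0$, since $v_p(0)=0$.

**Step 3: one polynomial for all links.** Fix $p_*\in\mathcal F$ and put $P=P_{p_*}$. By (4.6), for any random $\xi\in[-a,a]$, the populations $(p_*,P(\xi))$ and $(p,P_p(\xi))$ have the same label law.

Suppose the vectors $(P(a),P(s))$ and $(P_p(a),P_p(s))$ were linearly independent for some $|s|\le a$. Then some $c\in\mathbb R^2$ would have inner product $1$ with the first and $-1$ with the second. Through (4.5), with points $a$ and $s$, this contradicts $(\ast)$.

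Hence $P=\lambda_pP_p$ on $[-a,a]$, and so as polynomials, where $\lambda_p=P(a)/P_p(a)$. Taking $\xi\equiv a$ in $(\ast)$ shows that $\lambda_p>0$. Finally, $|P_p(a)|\le1$ gives $\lambda_p\ge|P(a)|>0$ for every $p$. This proves (3.1). □

## 5 ONE ALGORITHM AND THE UPPER BOUNDS

We assume $T\ge2$, since $R_1\le2$ covers the remaining case.

### 5.1 Add and renormalize

The algorithm takes a number $\rho\in(0,1]$ and a rule that turns each round's observations into a reward $Y_t\in[0,1]$.

**Algorithm 1.** Set $\eta=\sqrt{\log K/(\rho KT)}$ and $\beta=2\rho\eta^2$. Start with uniform $q_1$. After round $t$, set

$$\Delta_t(i)=\eta Y_t\mathbf 1\{I_t=i\}+\beta,\qquad q_{t+1}(i)=\frac{q_t(i)+\Delta_t(i)}{1+\eta Y_t+K\beta}.\tag{5.1}$$

All $q_t(i)$ are positive. Let $\mathbb E_t$ condition on everything up to and including the choice of $u_t$, and put $y_t(i)=\mathbb E_t[Y_t\mid I_t=i]$.

**Lemma 5.1** (Regret of the additive update). *Suppose that, for all $t$ and $i$,*

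$$y_t(i)\le\rho,\qquad |y_t(i)-c_t-\kappa u_t(i)|\le\kappa\varepsilon_t.$$

*Here $\kappa>0$ is constant, while $c_t,\varepsilon_t$ may be random but do not depend on $i$. Then*

$$\mathbb ER_T\le\frac4\kappa\sqrt{\rho KT\log K}+2\,\mathbb E\sum_t\varepsilon_t.$$

*Proof.* We have $(\rho\eta)^2\le\log K/(2K)<1/4$, so $\beta\le\eta$. Consequently $\beta=\eta\rho\cdot2\eta\ge\eta y_t(i)(\eta+\beta)$. Fix $t$ and $i$, and drop them from $q,y,\Delta$. Since $0<\Delta\le\eta+\beta$ and $\mathbb E_t\Delta=\eta yq+\beta$,

$$\mathbb E_t\frac q{q+\Delta}=1-\mathbb E_t\frac\Delta{q+\Delta}\le1-\frac{\eta yq+\beta}{q+\eta+\beta}\le1-\eta y\le e^{-\eta y}.\tag{5.2}$$

By successive conditioning, the following product has expectation at most one. By (5.1), it telescopes:

$$M(i):=\prod_{t=1}^T\frac{e^{\eta y_t(i)}q_t(i)}{q_t(i)+\Delta_t(i)}=\frac{q_1(i)}{q_{T+1}(i)}\prod_{t=1}^T\frac{e^{\eta y_t(i)}}{1+\eta Y_t+K\beta}\ge\frac1K\exp\Big(\eta\sum_t[y_t(i)-Y_t]-K\beta T\Big).$$

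Jensen's inequality gives $\mathbb E\log\max_iM(i)\le\log\sum_i\mathbb EM(i)\le\log K$. Since $K\beta T=2\log K$, we obtain

$$\mathbb E\Big[\max_i\sum_ty_t(i)-\sum_tY_t\Big]\le\frac{4\log K}\eta=4\sqrt{\rho KT\log K}.\tag{5.3}$$

Under $\mathbb E_t$, the reward has mean $\langle q_t,y_t\rangle$ and the learner's payoff has mean $\langle q_t,u_t\rangle$. The hypothesis gives

$$u_t(i)-\langle q_t,u_t\rangle\le\kappa^{-1}\big[y_t(i)-\langle q_t,y_t\rangle\big]+2\varepsilon_t.$$

Sum over $t$, maximize over $i$, take expectations and apply (5.3). □

The algorithm does not use $\kappa$, $c_t$ or $\varepsilon_t$. It remains to choose the reward.

### 5.2 Rewards from comparisons

Let $P(v)=\sum_{j=1}^ma_jv^j$ be nonzero, and put $H=\sum_j|a_j|$. From the current labels $W_{t,1},\dots,W_{t,m}$ of the pair $(I_t,J_t)$, form

$$D_t=\sum_ja_jW_{t,1}\cdots W_{t,j},\qquad Y_t=\tfrac12(1+D_t/H),$$

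and take $\rho=1$. Then $|D_t|\le H$. By conditional independence, $D_t$ has conditional mean $P(v_p(x_t))$.

Suppose $\lambda>0$ and $|P(v_p(x))-\lambda x|\le\lambda\gamma$ on $[-1,1]$. Averaging over $J_t\sim q_t$ gives

$$\Big|y_t(i)-\frac12-\frac\lambda{4H}\big[u_t(i)-\langle q_t,u_t\rangle\big]\Big|\le\frac{\lambda\gamma}{2H}.$$

Lemma 5.1, with $\kappa=\lambda/(4H)$ and $\varepsilon_t=2\gamma$, yields

$$\mathbb ER_T\le16(H/\lambda)\sqrt{KT\log K}+4\gamma T.\tag{5.4}$$

**A common polynomial.** Under (3.1), take $\lambda=\lambda_p$ and $\gamma=0$. One learner then has regret $O(\sqrt T)$ uniformly over $\mathcal F$. With (4.1) and Section 4.3, this proves Theorem 3.1. □

**Known calibration.** Take $P=g_\theta$, $\lambda=1$ and $\gamma=0$. Then $D_t$ is unbiased for $x_t$, and $H\le2+\frac54|b_\theta|<4$. The regret is at most $64\sqrt{KT\log K}$.

**Unknown calibration.** Take $P(v)=2v$ and $\lambda=1$, so that $Y_t$ records whether $I_t$ won a single comparison. By (3.2), $|2v_\theta(x)-x|=|b_\theta h(v_\theta(x))|\le6r/5$. Hence

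$$\mathbb ER_T\le32\sqrt{KT\log K}+5rT.\tag{5.5}$$

### 5.3 Rewards from audits

Let $B\ge1$ and $\rho=B/(2T)$. In every round, toss a fresh coin with heads probability $\rho$. Audit if it shows heads and budget remains. Put $Y_t=[1+u_t(I_t)]/2$ in audited rounds, and $Y_t=0$ otherwise.

We apply Lemma 5.1 with $\kappa=\rho/2$. If budget remains at the start of round $t$, then $y_t(i)=\kappa+\kappa u_t(i)$, so we take $c_t=\kappa$ and $\varepsilon_t=0$. Otherwise $y_t(i)=0$, and we take $c_t=0$ and $\varepsilon_t=1$.

The budget runs out only if at least $B$ of the $T$ coins show heads. The number of heads has mean $B/2$ and variance at most $B/2$, so Chebyshev's inequality bounds this probability by $2/B$. Thus $\mathbb E\sum_t\varepsilon_t\le2T/B$, and

$$\mathbb ER_T\le8T\sqrt{\frac{2K\log K}B}+\frac{4T}B=O_K\Big(\frac T{\sqrt{B+1}}\Big).\tag{5.6}$$

Use (5.5) when $r\le(B+1)^{-1/2}$, which includes $B=0$, and use (5.6) otherwise. With Section 4.2 and the known-calibration bound, this proves Theorem 3.2. □

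## 6 RELATED WORK AND CONCLUSION

The theorems are due to Anonymous (2026), whose proofs are the only earlier ones we know. We retain that paper's product-of-labels statistic, its two-type utilities, and its choice between comparisons and audits before the run. Lemma 4.1 is a compact form of its testing argument (Proposition I.1). The idea of fixing the law of the label mean also comes from that paper, which uses it for quintic and general smooth families (Appendices I.2 and J.6). There the law is obtained from moment identities or an orthogonal projection, whereas ours is read off from the sign of $h$. Our Steps 1–3 address its three obstructions in a different order, and Step 3 is a linear-algebra version of its Lemma J.1.

Pairs of environments with identical feedback also underlie the ranking impossibility of Liu et al. (2026). Recovering payoff differences from the span of signal probabilities is the observability principle of partial monitoring (Bartók et al., 2014). Ailon et al. (2014) use a duel's outcome as a bandit reward. Querying by independent coins is standard in label-efficient learning (Cesa-Bianchi et al., 2005; Audibert & Bubeck, 2010).

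With $\beta=0$, (5.1) is a normalized reinforcement rule of the kind studied by Arthur (1993). Gadat et al. (2015) prove square-root pseudo-regret for a related penalized rule with two stochastic arms. The ratio $\Delta_t(i)/q_t(i)$ is a multiple of the optimistic reward estimate in Exp3.P (Auer et al., 2002). We apply it through a linear factor, as in Prod (Cesa-Bianchi et al., 2007). The closest bandit work is Zimmert & Marinov (2024), who obtain near-optimal pseudo-regret against oblivious adversaries from biased or importance-weighting-free Prod updates. Controlling the hindsight maximum by an exponential supermartingale is standard (Auer et al., 2002; Neu, 2015). In those proofs it supplements a potential argument, while in Lemma 5.1 one product does both jobs. We know of no earlier occurrence of this analysis.

Both theorems thus follow from one testing lemma and one telescoping product. The appendices are not needed for either theorem. They show that the same argument recovers the original audit lower-bound constant and the quintic extension. We do not reprove the original paper's supplementary results on advice, known experiments or general smooth paths.

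## A AN EXPLICIT CONSTANT FOR THREE LABELS

The compactness argument for (4.3) can be replaced by one derivative. Let $m=3$, and regard (4.2) as a function of $b=b_\theta$. It is constant in $b$ at $x=-1$.

For $x\in[0,1]$, differentiating $2v+bh(v)=x$ gives $|\partial_bv|=|h|/(2+bh')\le1/25$. Using $v_\theta'=1/(2+bh')$, $|h''|\le3$ and (3.2),

$$|\partial_b\log f|=\Big|-\frac{h'+bh''\,\partial_bv}{2+bh'}+\sum_{j=1}^3\frac{w_j\,\partial_bv}{1+w_jv}\Big|\le\frac45\Big(\frac12+\frac9{50}\Big)+\frac6{25}<1.$$

Since $|b_\delta-b_{-\delta}|\le48\delta$, we may take $L=48$. The coefficient in (4.4) is then $5/2304$, slightly above the original $1/512$.

## B THE QUINTIC FAMILY

Theorem 4.1 of Anonymous (2026) concerns the inverse links

$$\tilde g_\theta(v)=2v+(\theta-\tfrac5{72})h(v)+\tfrac14(v^5-v/16)=\tilde g_0(v)+\theta h(v),\qquad|\theta|\le1/16.$$

It asserts the rates of Theorem 3.2 for every fixed $m\ge5$, with an unbiased five-label statistic bounded by $5/2$.

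Since $|\theta-\frac5{72}|<\frac17$, we have $\tilde g_\theta'\ge2-\frac1{14}-\frac1{16}>1$ on $[-\frac12,\frac12]$. Again $\tilde g_\theta$ sends $-\frac12,0,\frac12$ to $-1,0,1$, and its inverse $\tilde v_\theta$ is smooth in $(\theta,x)$.

**Upper bounds.** The coefficients of $\tilde g_\theta$ satisfy $H\le2+\frac5{28}+\frac{17}{64}<\frac52$. For known $\theta$, apply (5.4) with $P=\tilde g_\theta$, $\lambda=1$ and $\gamma=0$. For unknown $\theta$, apply it with $P=\tilde g_0$, $\lambda=1$ and $\gamma=r/20$, or use (5.6).

**Lower bounds.** With $Z$ as in Section 4.2, put $\tilde Z=\tilde v_0(2Z)$ and

$$X=\tilde g_\theta(\tilde Z)=2Z+\theta h(\tilde Z).$$

The label mean $\tilde Z$ has a fixed law. Almost surely it equals $-\frac12$ or lies in $(0,\frac12)$, the latter with probability $\frac23$. Hence $\mathbb E_\theta X=-c\theta$, where $c=-\mathbb Eh(\tilde Z)>0$.

The density of $(X,W)$ is (4.2) with $\tilde v_\theta$ in place of $v_\theta$, and with the factor $\frac23\tilde g_0'(\tilde v_\theta(x))\tilde v_\theta'(x)$ on $[0,1]$. It is again positive and smooth. The rest of Section 4.2 therefore applies with $d=c\delta$, and (4.1) supplies the square-root term. □
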